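# Generic Identifiability of Instance-Dependent Multi-Label Noise with Label Correlations: A Sharp Threshold in the Interaction Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations among class labels have been used to estimate noise transition matrices in multi-label learning, provided that the noise is the same for all instances and a subset of clean labels can be selected without bias. In this paper, we give conditions under which label correlations alone identify noise that changes arbitrarily with the instance. We consider $q$ binary labels with positive clean posteriors. Their log-linear interactions of order at most $r$ may depend on the instance, while the higher ones are unknown but shared by all instances. Labels are flipped independently, and the two flip rates of each label sum to less than one. For $q\ge14$, we prove that the transition matrices are identifiable for generic clean posteriors if and only if $2\le r\le q-3$. One noisy label vector per instance suffices, without anchor points, clean data or sample selection. For sufficiently large $q$ and $2q/3\le r\le q-4$, we extend generic identifiability to invertible noise in which boundedly many labels interact in an unknown pattern and the correct value remains the most likely one. Finally, for independent flips and under an overlap condition, we give an estimator whose plug-in classifier is consistent for the clean risk. The estimator is not claimed to be efficient in $q$.

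## 1 Introduction

In multi-label classification, an instance carries several labels, and annotators may miss some of them or add wrong ones. The *transition matrix* of a label records the probabilities of these two mistakes. Once it is known, the clean classifier can be learned from noisy data [2], [3]. In practice the matrix depends on the instance: a small, occluded object is missed more often than a large one.

Li et al. [1] proposed to recover transition matrices from a *mismatch of label correlations*. They showed that two noisy labels do not identify the noise, and that three do not either when their correlations are unrestricted. They therefore select examples believed to be clean and compare the correlations there with those in the whole sample. Their guarantee requires unbiased selection and instance-independent noise, and they list the latter as a limitation.

In this paper, we remove both requirements by comparing label correlations *between instances*. An image may change how likely "boat" and "water" are, and also how strongly they go together. We allow this for every group of at most $r$ labels, and require only that interactions among larger groups stay the same. If the noise is corrected with wrong matrices, the corrected posteriors acquire spurious high-order interactions. We prove that these generically differ between instances, so the wrong correction is exposed.

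Very little has to be shared. With $q=20$ labels, a posterior has $1{,}048{,}575$ degrees of freedom. It suffices that the $211$ interactions of the three highest orders be common to all instances, and their values need not be known. Sharing only the two highest orders does not suffice. Some variation is also necessary: identifiability fails if the instance affects only the first-order terms.

### 1.1 Contributions

- For $q\ge14$ and independent flips, we determine exactly which interaction orders generically identify instance-dependent transition matrices. The answer is $2\le r\le q-3$, whatever the shared interactions are.
- For large $q$ and $2q/3\le r\le q-4$, we prove generic identifiability for locally correlated and label-dependent noise of unknown structure (Definition 2).
- For independent flips, we give a frequency-counting estimator. Under an overlap condition and genericity, we prove consistency for the clean risk and, with smoothness, a pointwise error bound.

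### 1.2 Organization

Section 2 introduces the setting and earlier work. Section 3 states the identifiability results and the estimator. Section 4 analyzes the estimator, and Section 5 concludes. Proofs and limitations are in the appendices. The paper is theoretical and reports no experiments.

## 2 Problem Setting

**Preliminaries.** Let $X\in\mathbb R^p$ be the instance. Its clean and noisy labels $Y,\bar Y$ lie in $\Omega=\{0,1\}^q$. Put $[q]=\{1,\dots,q\}$ and $N=2^q$. We identify functions on $\Omega$ with vectors in $\mathbb R^N$, with standard basis $(e_y)$. Products, quotients, exponentials and logarithms of vectors are entrywise. The clean and noisy posteriors are
$$P_x(y)=\mathbb P(Y=y\mid X=x),\qquad \bar P_x(y)=\mathbb P(\bar Y=y\mid X=x).$$
Only independent copies of $(X,\bar Y)$ are observed.

**Noise transition matrix.** The *channel* $K_x(\bar y,y)=\mathbb P(\bar Y=\bar y\mid Y=y,X=x)$ satisfies $\bar P_x=K_xP_x$. For independent flips,
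$$K_x=\bigotimes_{j=1}^q T^j(x)^\top,\qquad T^j(x)=\begin{pmatrix}1-\rho^j_-(x)&\rho^j_-(x)\\ \rho^j_+(x)&1-\rho^j_+(x)\end{pmatrix}.$$
The flip rates are arbitrary measurable functions of $x$.

**Label correlations.** Let $V_r\subset\mathbb R^N$ be the space of polynomials in $y$ of degree at most $r$. Its dimension is $\binom q{\le r}=\sum_{i\le r}\binom qi$. The *interactions of order $i$* of a positive vector $P$ are the degree-$i$ coefficients of the multilinear polynomial $\log P$ [10]. For a positive vector $\mu$, define
$$\mathcal M_\mu=\{\mu e^f:f\in V_r\}.$$
These are the positive vectors whose interactions of order above $r$ agree with those of $\mu$. For example, $\mu=1$ and $r=2$ give the pairwise models used in conditional random fields for multi-label classification [9].

**Transition matrix estimation.** Class-dependent noise has been estimated through anchor points [3], sample selection [1], selective classification [7] and parametric posteriors [8]. For instance-dependent noise, Liu et al. [4] proved that three independent noisy labels of the same target are necessary and sufficient at a given instance when the posterior is unrestricted. With a single annotation, existing approaches share the noise across instances, for example through groups [4], parts [5] or latent modes [6]. We impose no relation between the noise at different instances.

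Comparing populations to identify error rates goes back to Hui and Walter [11], who assumed common error rates. Graphical models under unknown noise were studied for trees in [12], [13]. Our models have dense interactions of any order.

We use generic identifiability in the sense of [14]. Proving generic uniqueness by comparing tangent spaces follows Chiantini and Ottaviani [15]. Appendix C also borrows the idea of recognizing a disguised Reed–Muller code by its words of small support [16].

## 3 Estimating Instance-Dependent Transition Matrices with Label Correlations

We first study identifiability (Section 3.1) and then construct the estimator (Section 3.2).

### 3.1 Identifiability of Transition Matrices

Fix $r$ and a class $\mathcal K$ of invertible channels.

**Definition 1 (Identifying tuple).** A tuple $(P_0,\dots,P_\ell)$ of probability vectors in $\mathcal M_\mu$ is *identifying* if the following holds. For every positive $\nu$, all $P_i'\in\mathcal M_\nu$ and all $K_i,K_i'\in\mathcal K$,
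$$K_iP_i=K_i'P_i'\ \text{ for all } i\quad\Longrightarrow\quad K_i=K_i'\ \text{ and }\ P_i=P_i'\ \text{ for all } i.$$

**Remark 1.** The property concerns the clean posteriors only. An identifying tuple identifies *every* choice of noise, even one chosen adversarially. The competing explanation may have different shared interactions and need not be generic.

Below, "almost every" refers to volume on the manifold of probability vectors in $\mathcal M_\mu$, or on its powers.

#### 3.1.1 Assumptions

**Assumption 1.** The flips are independent given $(X,Y)$, and $\rho^j_-(x)+\rho^j_+(x)<1$ for all $j$ and $x$.

This standard condition [1], [2] fixes the meaning of the values $0$ and $1$. It defines the class $\mathcal K$, except in Theorem 4.

**Assumption 2.** There is a positive vector $\mu$ such that $P_x\propto\mu e^{f_x}$ with $f_x\in V_r$ for all $x$.

**Remark 2.** Neither $\mu$ nor the function $x\mapsto f_x$ is known. The assumption becomes weaker as $r$ grows. By Bayes' rule, it holds if the features split into parts that are independent given $Y$, each depending on at most $r$ labels, and all the densities are positive.

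To pass from tuples to distributions of instances, we use the following condition.

**Assumption 3 (General position).** One of the following holds.

1. The random vector $P_X$ has a density on the probability vectors of $\mathcal M_\mu$.
2. $X$ has no atoms and $f_x=f_x^\circ+\varepsilon\xi_x$. Here $f^\circ$ is any measurable $V_r$-valued function and $\varepsilon>0$ is arbitrary. The coefficients of $\xi_x\in V_r$ are independent Gaussian processes with squared-exponential covariance.

In the second case, conclusions hold for almost every realization of $\xi$. Thus an arbitrarily small random perturbation puts any model with atomless $X$ in general position.

#### 3.1.2 Theoretical results

We begin with the two ways in which identifiability fails.

**Theorem 1.** *If $r\le1$, no tuple is identifying. Moreover, every model satisfying Assumptions 1 and 2 has the same distribution of $(X,\bar Y)$ as a second such model in which every $T^j(x)$ is different.*

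**Theorem 2.** *Let $q\ge2$ and $r\ge q-2$. For every $\mu$, almost every probability vector $P\in\mathcal M_\mu$, and every channel $K$ with positive flip rates, there are a channel $K'\ne K$ and $P'\in\mathcal M_\mu$ with $K'P'=KP$. Hence almost no tuple is identifying.*

Our main result states that, for $q\ge14$, these are the only obstructions.

**Theorem 3.** *Let $q\ge14$ and $2\le r\le q-3$, and let $\mu$ be any positive vector. For independent flips, almost every tuple of $2q+2$ probability vectors in $\mathcal M_\mu$ is identifying. If $\mu$ is known, so that only $\nu=\mu$ is allowed in Definition 1, almost every single probability vector is identifying.*

**Remark 3.** This is global uniqueness, with no smallness condition on the noise. The proof rests on a dimension count. A wrong correction has at most $2q$ parameters. If one existed for an open set of posteriors, a *fixed* wrong correction would work along all but $2q$ directions of $V_r$. We show that every wrong correction fails along more directions than its parameters can compensate for.

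Annotators also confuse one class with another, so that the error in a label depends on other labels [1, Appendix E]. The next definition covers such errors.

**Definition 2 ($k$-local channel).** An invertible channel is *$k$-local* if $[q]$ can be partitioned into blocks $B$ of size at most $k$ such that
$$K(\bar y,y)=\prod_B\kappa_B(\bar y_B\mid y).$$
Each distribution $\kappa_B(\cdot\mid y)$ must depend only on $y_B$ and at most $k$ further coordinates of $y$, and must have $y_B$ as its unique mode.

**Theorem 4.** *For every $k$ there is $q_0(k)$ with the following property. Let $q\ge q_0(k)$ and $2q/3\le r\le q-4$, and let $\mu$ be any positive vector. Then almost every tuple of $2\cdot8^kq+2$ probability vectors in $\mathcal M_\mu$ is identifying for the class of $k$-local channels.*

The blocks and the dependence pattern are unknown and may change with the instance.

**Corollary 1.** *Let $q,r$ and the noise class be as in Theorem 3 or Theorem 4, and let Assumptions 2 and 3 hold. Any second model in the same noise class that satisfies Assumption 2 with the same $r$, and has the same distribution of $(X,\bar Y)$, has the same $K_x$ and $P_x$ for almost every $x$.*

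Theorems 1 and 2 are proved in Appendix A. Appendices B–D prove the positive results.

### 3.2 The Proposed Estimator

We return to independent flips and add an overlap condition.

**Assumption 4.** For a known $\gamma>0$, we have $P_x(y)\ge\gamma$ and $\det T^j(x)\ge\gamma$ for all $x,y,j$.

Let $\ell=2q+1$. Let $\Theta_\gamma$ be the compact set of tuples $(P_i,K_i)_{i=0}^\ell$ that obey these bounds and Assumption 1, and whose probability vectors $P_i$ lie in a common $\mathcal M_\nu$, with $\nu$ free.

> **Algorithm 1.** Estimating the transition matrices at an instance.
>
> **Input:** $n$ noisy examples, a query $x_0$, reference instances $x_1,\dots,x_\ell$, and a bandwidth $h$.
>
> **Stage 1: Frequency counting.** For each $i$, let $\widetilde P_i$ be the empirical distribution of the noisy label vectors of the examples within distance $h$ of $x_i$. Put $\widetilde P_i=0$ if there are none.
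>
> **Stage 2: Matching label correlations.** Choose $(\hat P_i,\hat K_i)_i\in\Theta_\gamma$ minimizing $\max_i\|\hat K_i\hat P_i-\widetilde P_i\|_1$. Break ties by a fixed semialgebraic rule.
>
> **Output:** $\hat P_{x_0}=\hat P_0$ and the factors $\hat T^j(x_0)$ of $\hat K_0$.

## 4 Theoretical Analyses

Throughout this section, $q\ge14$, $2\le r\le q-3$, and Assumptions 1, 2 and 4 hold.

### 4.1 Estimation Error Bound

Let $\mathcal P$ be the manifold of $(2q+2)$-tuples of probability vectors lying in a common $\mathcal M_\mu$, where $\mu$ also varies.

**Theorem 5.** *There is a null subset of $\mathcal P$ such that the following holds whenever $(P_{x_0},\dots,P_{x_\ell})$ is outside it. Suppose that $\|\bar P_x-\bar P_{x'}\|_1\le L\|x-x'\|^\beta$ for all $x,x'$, with $0<\beta\le1$. Suppose that each window in Stage 1 contains at least $n_h\ge1$ examples. Conditionally on the training instances, with probability at least $1-\delta$,*
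$$\sum_{j=1}^q\|\hat T^j(x_0)-T^j(x_0)\|_1+\|\hat P_{x_0}-P_{x_0}\|_1\le C\left(Lh^\beta+\sqrt{\frac{2^q+\log(1/\delta)}{n_h}}\right).$$
*The constant $C$ depends only on $q$, $r$, $\gamma$ and the tuple of clean posteriors.*

**Remark 4.** Unlike the bound in [1, Theorem 5], this one has no term for selection bias. If $X$ has a density bounded below near each $x_i$, then $h\asymp n^{-1/(2\beta+p)}$ gives the rate $n^{-\beta/(2\beta+p)}$. This is the optimal pointwise rate of nonparametric regression with clean responses [20].

### 4.2 Consistency of the Classifier

Let $\mathcal L:\Omega\times\Omega\to[0,1]$ be any loss, such as the normalized Hamming loss or the subset loss. Define
$$\hat g(x)\in\arg\min_{a\in\Omega}\sum_y\hat P_x(y)\mathcal L(a,y).$$

**Theorem 6.** *Suppose also that Assumption 3 holds. Draw the reference instances from the law of $X$, independently of each other and of the sample. If $h\to0$ and $nh^p\to\infty$, then*
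$$\mathbb E\,\mathcal L(\hat g(X),Y)-\inf_g\mathbb E\,\mathcal L(g(X),Y)\le\mathbb E\|\hat P_X-P_X\|_1\longrightarrow0.$$

No smoothness of the noise or of the posterior is needed here. Both theorems are proved in Appendix E.

## 5 Conclusion

In this paper, we studied when label correlations identify instance-dependent noise. For at least fourteen labels with independent flips, generic identification holds exactly when pairwise interactions may vary with the instance and the three highest orders are shared. With many labels and a narrower range of orders, the same principle identifies locally correlated noise. For independent flips and under overlap, it yields a consistent classifier from one noisy label vector per instance.

## Appendix A: Proofs of Theorems 1 and 2

Let $\mathcal G$ be the group of matrices $\bigotimes_jA_j$, where each $A_j$ is a real $2\times2$ matrix with column sums one and positive determinant. It has dimension $2q$. It contains $K'^{-1}K$ for any two channels satisfying Assumption 1.

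*Proof of Theorem 1.* Let
$$C=\begin{pmatrix}1-\epsilon&\epsilon\\\epsilon&1-\epsilon\end{pmatrix},$$
with $0<\epsilon<1/2$ so small that $\nu=(C^{\otimes q})^{-1}\mu$ is positive. Since $r\le1$, we have $P_x=(\bigotimes_jD_x^j)\mu$ for positive diagonal matrices $D_x^j$. These can be taken scalar if $r=0$.

The matrix $T^j(x)^\top D_x^jC$ is nonnegative with positive determinant. Normalizing its columns writes it as $T'^j(x)^\top D_x'^j$, where $T'^j(x)$ satisfies Assumption 1 and $D_x'^j$ is positive diagonal. Again $D_x'^j$ is scalar if $r=0$.

Then $P_x'=(\bigotimes_jD_x'^j)\nu$ lies in $\mathcal M_\nu$ and $K_x'P_x'=K_xP_x$. In particular, $P_x'$ sums to one. Finally, $T'^j(x)\neq T^j(x)$ because $C$ is not diagonal. ∎

*Proof of Theorem 2.* Here $N-\dim V_r\le q+1<2q$. So the domain of
$$\Psi:\mathcal G\times\mathcal M_\mu\to\mathbb R^N,\qquad \Psi(A,P)=AP,$$
has dimension greater than $N$. Since $\Psi(BA,P)=B\Psi(A,P)$, the rank of $d\Psi$ does not depend on $A$. It does not depend on the scale of $P$ either.

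Outside a proper analytic subset of $\mathcal M_\mu$, this rank is maximal and hence locally constant. For such $P$, the fiber of $\Psi$ through $(K,P)$ is locally a manifold of positive dimension. Its other points $(K',P')$ near $(K,P)$ have positive flip rates. They also have $K'\neq K$, because $K$ is invertible. ∎

## Appendix B: Reduction to a Fixed Wrong Correction

We use the following standard facts on semialgebraic sets [18].

- Semialgebraic images are semialgebraic and have no larger dimension.
- The dimension of a family is at most that of its base plus that of its largest fiber.
- In a semialgebraic manifold, a semialgebraic subset of smaller dimension is null, and one of full dimension has an interior point.
- A semialgebraic family of nonempty sets over such a manifold has a semialgebraic selection, which is smooth on a dense open set.

Put $\chi(y)=(-1)^{y_1+\dots+y_q}$. The Fourier basis shows that
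$$V_r^\perp=\chi V_{q-r-1}.\tag{1}$$
This space has an integer basis. Therefore $P\in\mathcal M_\nu$ is a system of binomial equations in the positive vectors $P,\nu$, and is a semialgebraic condition. The tangent space of $\mathcal M_\nu$ at $P$ is $V_rP$.

Let $\mathcal A$ be a semialgebraic set of invertible $N\times N$ matrices. Define
$$\mathcal B(\mu,\nu)=\{P\in\mathcal M_\mu:AP\in\mathcal M_\nu\text{ for some }A\in\mathcal A\setminus\{I\}\}.$$
Call $\mathcal A$ *rigid* if $\dim\mathcal B(\mu,\nu)<\dim V_r$ for all positive $\mu,\nu$.

**Lemma 1.** *Let $\mathcal A$ be rigid with $\dim\mathcal A\le d$. For every $\mu$, almost every tuple $(P_0,\dots,P_{d+1})$ of probability vectors in $\mathcal M_\mu$ has the following property. If $A_i\in\mathcal A$ and all $A_iP_i$ lie in a common $\mathcal M_\nu$, then every $A_i=I$.*

*Proof.* Write $v=\dim V_r$, and first allow unnormalized vectors. Consider the tuples $(A_0,P_0,\dots,P_{d+1})$ with $A_0P_0$ positive and $P_i\in\mathcal B(\mu,A_0P_0)$ for all $i\ge1$. They form a semialgebraic set of dimension at most
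$$d+v+(d+1)(v-1)<(d+2)v.$$
Discard its projection to $\mathcal M_\mu^{d+2}$. Also discard the tuples having an entry in $\mathcal B(\mu,\mu)$. The discarded set is null and invariant under rescaling each entry, so it remains null after normalization.

Take a remaining tuple, and $A_i,\nu$ as in the statement. Then $\mathcal M_\nu=\mathcal M_{A_0P_0}$. Some $i\ge1$ has $P_i\notin\mathcal B(\mu,A_0P_0)$, which forces $A_i=I$. Thus $P_i\in\mathcal M_\mu\cap\mathcal M_\nu$, and the two models coincide. No entry lies in $\mathcal B(\mu,\mu)$, so every $A_i=I$. ∎

Taking $A_i=K_i'^{-1}K_i$, this reduces Theorems 3 and 4 to rigidity.

**Lemma 2.** *Partition $\mathcal A\setminus\{I\}$ into finitely many semialgebraic pieces. If $\mathcal A$ is not rigid, there are $\mu,\nu$, a piece $\mathcal A'$ and a nonempty open set $O\subset\mathcal M_\mu$ with the following property. Every $P\in O$ lies on a smooth submanifold $Z\subset\mathcal M_\mu$ of codimension at most $\dim\mathcal A'$ such that $AZ\subset\mathcal M_\nu$ for one fixed $A\in\mathcal A'$.*

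*In particular, with $P'=AP$, the space $H=\{f:fP\in T_PZ\}$ has codimension at most $\dim\mathcal A'$ in $V_r$, and*
$$A(HP)\subset V_rP'.\tag{2}$$

*Proof.* For some $\mu,\nu$, the set $\mathcal B(\mu,\nu)$ has an interior point. Select a witness $A(P)$ semialgebraically. On a smaller open set $O$, this map takes values in one piece and is smooth of constant rank. That rank is at most $\dim\mathcal A'$. Let $Z$ be its level set through $P$. Differentiating $AZ\subset\mathcal M_\nu$ gives (2). ∎

*Proof of Corollary 1.* Under Assumption 3, the posteriors at finitely many independent instances almost surely avoid any fixed null set. This is immediate in case 1. In case 2, the instances are almost surely distinct, the values of $\xi$ at distinct points have a joint density, and Fubini's theorem applies.

The two models have the same $\bar P_x$ almost everywhere. Apply Theorem 3 or 4 to the posteriors at independent instances. ∎

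## Appendix C: Proof of Theorem 3

For $A\in\mathcal G$, put $S(A)=\{j:A_j\ne I\}$. The matrices with $S(A)=S$ form a set of dimension $2|S|$.

A *monomial* matrix has exactly one nonzero entry in each row and column. If $j\in S(A)$, then $A_j$ is not monomial, because its column sums are one and its determinant is positive. Hence both $A_j$ and $A_j^{-1}$ have a row and a column without zeros.

### C.1 Intermediate orders

**Lemma 3.** *Let $q\ge14$ and $3\le r\le q-4$, and fix $j$. For a dense set of $P\in\mathcal M_\mu$, relation (2) is impossible with $A\in\mathcal G$, $A_j\ne I$, $P'$ positive, and $H$ of codimension at most $2q$ in $V_r$.*

*Proof. Choice of $P$.* Write $y=(y_j,z)$ and $\omega(z)=P(1,z)/P(0,z)$. Fix two coordinates $a,a'$ of $z$, and let $J$ be the remaining $q-3$ coordinates. For $I\subset J$ with $|I|=r-1$, let $F_I$ consist of the four points whose restriction to $J$ is the indicator of $I$. Define
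$$\psi_I(c)=\sum_{z\in F_I}(-1)^{z_a+z_{a'}}\frac{\omega(z)}{c-\omega(z)}.$$

Multiplying $P$ by $\exp(y_j\langle t,z\rangle)$ keeps it in $\mathcal M_\mu$ and multiplies $\omega$ by $e^{\langle t,z\rangle}$. An arbitrarily small such perturbation makes $\omega$ injective. Then $\psi_I$ has four distinct poles, so the set $C_I$ of its nonzero real zeros and poles is finite.

A further perturbation with $t$ supported on $J$ multiplies $C_I$ by $\exp(\sum_{i\in I}t_i)$. For generic small $t$, the sets $C_I$ become pairwise disjoint and $\omega$ remains injective. We take $P$ with these two properties.

*Consequence of (2).* Suppose (2) holds. Choose a column $\alpha=A_j^{-1}e_b$ with $\alpha_0\alpha_1\ne0$, and put $c=\alpha_1/\alpha_0$. The vectors
$$\mathbf 1[y_j=b]\,u(z)P',\qquad\deg u\le r-1,$$
form a subspace of $V_rP'$ of dimension $\binom{q-1}{\le r-1}$. The space $A(HP)$ has codimension at most $2q$ in $V_rP'$. Intersecting the two and applying $A^{-1}$ shows that
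$$W=\{f\in V_r:(fP)(1,z)=c\,(fP)(0,z)\text{ for all }z\}$$
has dimension at least $\binom{q-1}{\le r-1}-2q$.

Write $f=f_0(z)+y_jg(z)$, with $\deg f_0\le r$ and $\deg g\le r-1$. Membership in $W$ means
$$(c-\omega)f_0=\omega g.\tag{3}$$
Require also that $f_0$ vanish wherever $\omega=c$. This is at most one linear condition. On the resulting subspace, (3) shows that $g$ determines $f_0$, and that $f_0$ vanishes wherever $g$ does. The polynomials $g$ obtained therefore have codimension at most $2q+1$ among polynomials in $z$ of degree at most $r-1$.

*Contradiction.* At most one $I$ has $c\in C_I$. The monomials $z^I=\prod_{i\in I}z_i$ for the other sets $I$ span a space of dimension at least
$$\binom{q-3}{r-1}-1\ge\binom{q-3}2-1>2q+1.$$
So one of the polynomials obtained is a nonzero combination $g=\sum_I\gamma_Iz^I$ of these monomials.

Choose $I$ with $\gamma_I\ne0$. Consider the $(r+1)$-dimensional subcube on which $z_i=0$ for $i\in J\setminus I$. There $g$ equals $\gamma_I$ on $F_I$ and vanishes elsewhere. By (3), the alternating sum of $f_0$ over this subcube is $\pm\gamma_I\psi_I(c)\ne0$. This contradicts $\deg f_0\le r$. ∎

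### C.2 The two extreme orders

Fix a set $\Lambda$ of three labels. Write $y=(v,z)$, where $v=y_\Lambda$.

**Lemma 4.** *Let $q\ge14$ and let $Q$ be positive. After multiplying $Q$ by the exponential of a suitable, arbitrarily small quadratic polynomial, the following holds. If polynomials $u_v(z)$ of degree at most two satisfy*
$$\sum_vu_v(z)Q(v,z)=0\quad\text{for all }z,$$
*then all eight of them are zero.*

*Proof.* Code the labels by $\pm1$. Let $G$ be the $3\times(q-3)$ matrix whose columns are

- the three unit vectors,
- two copies each of $(1,1,1)$, $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$,
- $q-14$ zero columns.

Put $z^v=\operatorname{sign}(G^\top v)$, with $\operatorname{sign}0=1$. The four sign vectors having positive inner product with $v$ sum to $2v$. Hence $Gz^v=v+2\cdot2v=5v$.

Changing two coordinates of $z$ changes each entry of $Gz$ by at most four. So $\operatorname{sign}(Gz)=v$ throughout the Hamming ball of radius two around $z^v$. In particular, the eight balls are disjoint.

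Let $Q_t(v,z)=Q(v,z)\exp(t\,v^\top Gz)$. Form the square matrix with entries $u(z)Q_t(v,z)$. Its rows are the points $z$ of the eight balls. Its columns are the pairs $(v,u)$, with $u$ a multilinear monomial of degree at most two.

Divide row $z$ by $\exp(t\|Gz\|_1)$ and let $t\to\infty$. The limit is block diagonal. Each block is invertible, since a quadratic polynomial is determined by its values on a Hamming ball of radius two. The determinant is thus a nonzero analytic function of $t$, and is nonzero for arbitrarily small $t$. ∎

**Lemma 5.** *Let $q\ge14$ and $r\in\{2,q-3\}$, and fix a nonempty $S\subset[q]$. For a dense set of $P\in\mathcal M_\mu$, relation (2) is impossible with $A\in\mathcal G$, $S(A)=S$, $P'$ positive, and $H$ of codimension at most $2|S|$ in $V_r$.*

*Proof.* Suppose (2) holds. We first put both cases in the form
$$B(H_2Q)\subset V_2Q',\qquad \dim(V_2/H_2)\le2|S|.\tag{4}$$
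For $r=2$, take $(B,Q,Q',H_2)=(A,P,P',H)$.

For $r=q-3$, the spaces $A(V_rP)$ and $V_rP'$ have equal dimension, and their intersection has codimension at most $2|S|$ in each. The same is then true of their orthogonal complements. By (1), these are $A^{-\top}(\chi V_2/P)$ and $\chi V_2/P'$. This gives (4) with
$$Q=1/P,\qquad Q'=1/P',\qquad B=\operatorname{diag}(\chi)A^{-\top}\operatorname{diag}(\chi).$$
In both cases $B=\bigotimes_iB_i$, where $B_i=I$ for $i\notin S$ and $B_i$ has a row without zeros for $i\in S$.

Choose $\Lambda$ to contain $s=\min(3,|S|)$ elements of $S$. This choice depends only on $S$. Since $r\ge2$, the conclusion of Lemma 4 holds for $Q$ for a dense set of $P\in\mathcal M_\mu$. Take such a $P$.

For $i\in\Lambda$, choose a row $v_i^*$ of $B_i$, without zeros if $i\in S$. The function $\lambda(v)=\prod_{i\in\Lambda}B_i(v_i^*,v_i)$ has an $s$-dimensional subcube as its support. Define a linear map on $V_2$ by
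$$(\Xi f)(z)=\sum_v\lambda(v)f(v,z)Q(v,z).$$
The slice of $B(fQ)$ at $v=v^*$ is $(\bigotimes_{i\notin\Lambda}B_i)\Xi f$. For $f\in H_2$, relation (4) makes this slice a quadratic polynomial in $z$ times $Q'(v^*,z)$. Therefore
$$\operatorname{rank}\Xi\le\binom{q-3}{\le2}+2|S|.$$

By Lemma 4, $\Xi f=0$ exactly when $f$ vanishes on $\operatorname{supp}\lambda\times\{0,1\}^{q-3}$. Therefore
$$\operatorname{rank}\Xi=\binom{q-3+s}{\le2}\ge\binom{q-3}{\le2}+s(q-2).$$
If $s=3$, then $s(q-2)>2q\ge2|S|$. If $s<3$, then $s=|S|$ and again $s(q-2)>2|S|$. The two rank bounds are contradictory. ∎

*Proof of Theorem 3.* Suppose $\mathcal G$ is not rigid. Apply Lemma 2 with the partition by $S(A)$. It gives a nonempty $S$ and an open set on which (2) holds with codimension at most $2|S|$. This open set meets the dense set of Lemma 3 or Lemma 5, a contradiction.

So $\mathcal G$ is rigid, and Lemma 1 with $d=2q$ proves the first assertion. The second follows because $\mathcal B(\mu,\mu)$ is null and invariant under scaling. ∎

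## Appendix D: Proof of Theorem 4

A quotient of two local channels need not be a tensor product, so we need a different argument. We show that *any* matrix $A$ as in Lemma 2 is close in rank to a monomial matrix. We then show that a quotient of distinct local channels is not.

For an integer $d\ge1$, put
$$m=N-\dim V_r,\qquad\eta=m+d,\qquad\zeta=q^{\sqrt{2d}},\qquad R=12\eta+2\zeta.$$

The first lemma is a crude form of the rank bounds in [17].

**Lemma 6.** *Let $r\le q-4$, and let $U$ have codimension at most $d$ in $V_r^\perp$. For each $j$ and $b\in\{0,1\}$, some $\varphi\in U$ vanishes on $\{y_j=b\}$ and on at most $\zeta$ other points.*

*Proof.* Write $y=(y_j,z)$. By (1), the quadratics $w(z)$ with $\chi\,\mathbf 1[y_j\ne b]\,w\in U$ form a subspace of codimension at most $d$. A generic member vanishes exactly on their common zero set $F$. The restrictions of all quadratics to $F$ span at most $d$ dimensions.

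Select a basis of the functions on $F$ greedily from the multilinear monomials, in degree-lexicographic order. Every multilinear multiple of a rejected monomial is rejected, as one sees by multiplying its linear relation by a new variable. So every divisor of a selected monomial is selected.

At most $d$ selected monomials have degree at most two. A selected monomial of degree $t$ therefore has $\binom t{\le2}\le d$, and so $t\le\sqrt{2d}$. Counting such monomials gives $|F|\le\zeta$. ∎

**Lemma 7.** *Let $r\le q-4$ and let $A$ be invertible. Suppose that $AZ\subset\mathcal M_\nu$ for a nonempty smooth submanifold $Z\subset\mathcal M_\mu$ of codimension at most $d$. Then there are $E\subset\Omega$ with $|E|\ge N-4qR$, a map $\sigma:E\to\Omega$ and scalars $c_y$ such that*
$$\dim\operatorname{span}\{Ae_y-c_ye_{\sigma(y)}:y\in E\}\le2qR.$$

*Proof.* Fix $P\in Z$, and define $P'$ and $H$ as in Lemma 2. Put $M=\operatorname{diag}(P')^{-1}A\operatorname{diag}(P)$. It suffices to prove the assertion for $M$. We have $MH\subset V_r$, and $H$ has codimension at most $\eta$ in $\mathbb R^N$.

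*Step 1: a second-order identity.* Let $U'=(V_r+MV_r)^\perp$ and $U=M^\top U'$. Both are subspaces of $V_r^\perp$ of codimension at most $d$.

For $f\in H$, take a curve $P\cdot(1+tf+t^2w/2+o(t^2))$ in $Z$. Differentiating twice the logarithms of this curve and of its image gives
$$w-f^2\in V_r,\qquad Mw-(Mf)^2\in V_r.$$
Pair these with $\varphi=M^\top\varphi'$ and with $\varphi'\in U'$, respectively. Since $\langle\varphi,w\rangle=\langle\varphi',Mw\rangle$, polarization gives
$$\langle\varphi,fg\rangle=\langle\varphi',(Mf)(Mg)\rangle\qquad(f,g\in H).\tag{5}$$

*Step 2: half cubes are nearly preserved.* For each $j,b$, choose $\varphi$ by Lemma 6. Let $F_{jb}$ and $F'_{jb}$ be the zero sets of $\varphi$ and of the corresponding $\varphi'$.

If $f\in H$ is supported in $F_{jb}$, then (5) puts $\varphi'\cdot Mf$ in $(MH)^\perp$, a space of dimension at most $\eta$. Thus, among all vectors supported in $F_{jb}$, those mapped to vectors supported in $F'_{jb}$ have codimension at most $2\eta$. In terms of submatrices,
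$$\operatorname{rank}M[\Omega\setminus F'_{jb},\,F_{jb}]\le2\eta.\tag{6}$$
The same argument for $M^{-1}$ gives $|F'_{jb}|\le|F_{jb}|+2\eta\le N/2+\zeta+2\eta$.

By (6), the rows of $M$ outside $F'_{j0}\cup F'_{j1}$ have rank at most $4\eta$. As $M$ is invertible, there are at most $4\eta$ of them. Consequently $|F'_{j0}\cap F'_{j1}|\le2\zeta+8\eta$.

Define $\pi:\Omega\to\Omega$ by $\pi_j(y')=\mathbf 1[y'\in F'_{j1}]$. For each $j$, the two blocks of entries $M(y',y)$ with $\pi_j(y')\ne y_j$ have total rank at most
$$2\eta+(2\eta+2\zeta+8\eta)=R.$$

*Step 3: passing to a limit.* Give $y$ the weight $w(y)=\sum_j2^jy_j$. For $t>0$, let
$$D_t=\operatorname{diag}(t^{w(y)}),\qquad D_t'=\operatorname{diag}(t^{w(\pi(y'))}).$$
Introducing these scalings one label at a time, Step 2 gives $\operatorname{rank}(D_t'MD_t^{-1}-M)\le qR$.

Let $\Gamma\subset\mathbb R^N\oplus\mathbb R^N$ be the graph of $M$. Then $(D_t\oplus D_t')\Gamma$ is the graph of $D_t'MD_t^{-1}$, and meets $\Gamma$ in dimension at least $N-qR$.

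Choose a basis of $\Gamma$ in echelon form with respect to the weights. As $t\to0$, its rescaled vectors converge to their lowest-weight parts, which are independent. Hence $(D_t\oplus D_t')\Gamma$ converges to an $N$-dimensional space
$$\Gamma_0=\bigoplus_y\Gamma_y,\qquad\Gamma_y\subset\mathbb Re_y\oplus\mathbb R^{\pi^{-1}(y)}.$$
By semicontinuity, $\dim(\Gamma\cap\Gamma_0)\ge N-qR$. The space $W=\Gamma_0\cap(0\oplus\mathbb R^N)$ meets $\Gamma$ trivially, so $\dim W\le qR$.

Define a matrix $M_0$ by choosing $(e_y,M_0e_y)\in\Gamma_y$ when possible, and putting $M_0e_y=0$ otherwise. If $(f,Mf)\in\Gamma_0$, then $(f,M_0f)\in\Gamma_0$, so $(0,Mf-M_0f)\in W$. Therefore $\operatorname{rank}(M-M_0)\le2qR$.

The columns of $M_0$ have disjoint supports, and at least $N-2qR$ of them are nonzero. At most $2qR$ can then have two or more nonzero entries. Let $E$ index the columns with exactly one nonzero entry. ∎

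**Lemma 8.** *Let $K\ne K'$ be $k$-local, and put $\tau=2k(k+1)$. For any $E\subset\Omega$, map $\sigma:E\to\Omega$ and scalars $c_y$,*
$$\dim\operatorname{span}\{Ke_y-c_yK'e_{\sigma(y)}:y\in E\}\ge\frac{2^{-\tau}N-|\Omega\setminus E|}{q\,2^\tau}.$$

*Proof.* If $Ke_y\ne K'e_{y'}$, there is a block $B$ of $K'$ such that $Ke_y$ does not have $\kappa'_B(\cdot\mid y')$ as a tensor factor. Call $B$ a *witness*.

Let $B^+$ be the union of the at most $k$ blocks of $K$ that meet $B$. Whether $B$ is a witness depends only on $\kappa'_B(\cdot\mid y')$ and on the factor of $Ke_y$ on $B^+$. These depend on at most $2k$ coordinates of $y'$ and $2k^2$ coordinates of $y$.

Take $y$ with $Ke_y\ne K'e_y$, and a witness. Fixing at most $\tau$ coordinates preserves the witness, so $Ke_y\ne K'e_y$ for at least $2^{-\tau}N$ points $y$. The unique modes of $Ke_y$ and $K'e_{y'}$ are $y$ and $y'$. Hence each such $y\in E$ also satisfies $Ke_y\ne K'e_{\sigma(y)}$.

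Choose a witness $B$ for each of these pairs $(y,\sigma(y))$. Group the points by $B$, by $u=\kappa'_B(\cdot\mid\sigma(y))$, and by the factor $\kappa$ of $Ke_y$ on $B^+$. There are at most $q2^\tau$ groups.

Within a group, write $Ke_y=\kappa\otimes w_y$. The vectors $w_y$ are independent because $K$ is invertible. Since $u$ is not a tensor factor of $\kappa$, there is a linear functional $\lambda$ on the coordinates in $B$ with $\lambda(u)=0$ and $(\lambda\otimes I)\kappa\ne0$.

Applying $\lambda$ to $Ke_y-c_yK'e_{\sigma(y)}$ gives $((\lambda\otimes I)\kappa)\otimes w_y$. So the vectors in one group are independent. The largest group gives the bound. ∎

*Proof of Theorem 4.* The $k$-local channels form a finite union of semialgebraic sets of dimension at most $8^kq$. Thus $\mathcal A=\{K'^{-1}K\}$ has dimension at most $d=2\cdot8^kq$.

Suppose $\mathcal A$ is not rigid. Lemma 2 gives $A=K'^{-1}K\ne I$ satisfying the hypothesis of Lemma 7. Multiply the vectors in Lemma 7 by $K'$ and apply Lemma 8. This gives
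$$2^{-\tau}N\le(4q+2q^22^\tau)R.\tag{7}$$
Since $r\ge2q/3$, Hoeffding's inequality gives $m\le Ne^{-q/18}$. For fixed $k$, we also have $d=O(q)$ and $\zeta=2^{O(\sqrt q\log q)}$. Hence $q^2R=o(N)$ uniformly in $r$, and (7) fails for large $q$.

So $\mathcal A$ is rigid, and Lemma 1 completes the proof. ∎

## Appendix E: Proofs of Theorems 5 and 6

Put $\epsilon_n=\max_i\|\widetilde P_i-\bar P_{x_i}\|_1$. The true parameters belong to $\Theta_\gamma$, so Stage 2 guarantees
$$\max_i\|\hat K_i\hat P_i-K_{x_i}P_{x_i}\|_1\le2\epsilon_n.\tag{8}$$

*Proof of Theorem 5.* Logarithms modulo constants identify $\mathcal P$ with a vector space. Define $\Phi(\mathbf P,\mathbf A)=(A_iP_i)_i$ on $\mathcal P\times\mathcal G^{\ell+1}$. By rigidity of $\mathcal G$, Lemma 1 and Fubini's theorem, for almost every $\mathbf P\in\mathcal P$ the fiber through $(\mathbf P,\mathbf I)$ is a single point.

As in Appendix A, the rank of $d\Phi$ is independent of $\mathbf A$ and is maximal outside a proper analytic subset of $\mathcal P$. If $d\Phi$ were not injective there, the constant rank theorem would give fibers of positive dimension. So $d\Phi$ is injective at $(\mathbf P,\mathbf I)$ for almost every $\mathbf P$.

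For such $\mathbf P$, on any fixed compact set of arguments,
$$\|(\mathbf P',\mathbf A')-(\mathbf P,\mathbf I)\|\le C'\|\Phi(\mathbf P',\mathbf A')-\mathbf P\|.$$
Near $(\mathbf P,\mathbf I)$ this follows from the injective differential. Elsewhere it follows from uniqueness and compactness.

Apply this with $P_i'=\hat P_i$ and $A_i'=K_{x_i}^{-1}\hat K_i$. These range over a compact set depending only on $q,r,\gamma$, and the norms $\|K_{x_i}^{-1}\|$ are bounded in terms of $q,\gamma$. By (8), the errors in $\hat P_0$ and $\hat K_0$ are at most a constant times $\epsilon_n$. The same holds for each $\hat T^j(x_0)$, which is a marginal of $\hat K_0$.

It remains to bound $\epsilon_n$. Given the instances, the bias of $\widetilde P_i$ is at most $Lh^\beta$ in $\ell_1$. Hoeffding's inequality and a union bound over the $2^N$ sign vectors give
$$\mathbb P\big(\|\widetilde P_i-\mathbb E\widetilde P_i\|_1>t\big)\le2^Ne^{-n_ht^2/2}.$$
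A union bound over the $2q+2$ windows finishes the proof. ∎

*Proof of Theorem 6.* Let the query be an independent copy of $X$. For a bounded response and any law of $X$ on $\mathbb R^p$, the window average converges in mean square to the regression function when $h\to0$ and $nh^p\to\infty$ [19, Theorem 5.1]. Applying this to each of the $N$ label indicators gives $\epsilon_n\to0$ in probability.

The tuple of clean posteriors is almost surely identifying, by the proof of Corollary 1. By compactness of $\Theta_\gamma$, for each such tuple and its channels, the left side of (8) can tend to zero only if the parameter error does. Thus $\|\hat P_X-P_X\|_1\to0$ in probability, and in mean by boundedness.

Finally, let $a^*$ be optimal at $x$. By the definition of $\hat g$, the conditional excess risk is at most
$$\sum_y\big(P_x(y)-\hat P_x(y)\big)\big(\mathcal L(\hat g(x),y)-\mathcal L(a^*,y)\big)\le\|P_x-\hat P_x\|_1.$$
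Taking expectations completes the proof. ∎

## Appendix F: Limitations

- The positive results are generic within the order-$r$ model. They do not cover every posterior in it. For example, a purely pairwise truth is not covered when competitors of a higher order are allowed.
- Clean posteriors must be strictly positive, so labels that are deterministic given the instance are excluded.
- The threshold is proved for $q\ge14$. We do not settle the range $2\le r\le q-3$ for $5\le q\le13$. Theorem 4 covers only large $q$ and $2q/3\le r\le q-4$, and we do not claim that this range is sharp.
- Algorithm 1 solves a nonconvex problem with vectors of length $2^q$. The constant in Theorem 5 is not explicit, and that theorem treats almost every $\mu$ rather than every $\mu$. Estimation with cost polynomial in $q$ is not addressed.
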